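\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\I}{\mathbf{I}}
\newcommand{\fr}{\mathfrak{p}^C}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UILP}{\textsc{Unary ILP}}

\title{Unary Integer Programs with Few Global Constraints:\\ A Short Proof of Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integer linear program has constraint fracture number at most $k$ if deleting at most $k$ constraints leaves independent components of size at most $k$. Dvo\v{r}\'ak, Eiben, Ganian, Knop and Ordyniak proved that, for every fixed $k$, such programs can be solved in polynomial time when they are encoded in unary, even if the variable domains are infinite.

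We give a short proof of this theorem by turning the program into a single longest-walk problem. The proof consists of two lemmas and assumes only the pigeonhole principle and the Bellman--Ford algorithm. One further observation lowers the exponent of the running time from $\Oh(k^3)$ to $\Oh(k^2)$, which is optimal under the Exponential Time Hypothesis.
\end{abstract}

\section{Introduction}

Integer Linear Programming (ILP) is NP-hard, but it can become tractable when variables and constraints interact in a limited way. A basic example is a program made of many small pieces that are linked by a few global constraints. Dvo\v{r}\'ak, Eiben, Ganian, Knop and Ordyniak~\cite{DEGKO} measured this structure by the \emph{constraint fracture number} $\fr$. Their central algorithmic theorem~\cite[Section~6.1]{DEGKO} says that \UILP{} is solvable in polynomial time for each fixed value of $\fr$. Their proof gives the running time $|\I|^{\Oh(k^3)}$ on an instance $\I$ with $\fr(\I)=k$.

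If all domains are finite, the theorem follows from routine dynamic programming. The difficulty comes from infinite domains, where the input places no visible limit on the values of the variables. The original proof deals with this by bounding the entries of an optimal solution. Later proofs bound the Graver basis of the constraint matrix.

\subsection{Our Contribution}

We prove the theorem in full: with optimization, with arbitrary finite or infinite bounds, and with detection of infeasible and unbounded instances. There are two steps.

\begin{enumerate}
\item In a single component, every feasible vector is a short feasible vector plus short vectors that can be added freely (Lemma~\ref{lem:local}). We find such a summand by scaling the given vector down and rounding it. One calculation covers equations and variable bounds alike.
\item If each summand is added at its own constant rate, then the partial sums follow a straight line up to a small error. The global constraints therefore take only small values along the way, and feasible assignments become walks in a graph of polynomial size (Lemma~\ref{lem:walk}).
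\end{enumerate}

One run of the Bellman--Ford algorithm then solves the instance (Theorem~\ref{thm:main}). We never need a norm bound for solutions or kernel vectors of the whole program. We also use no determinants, linear programming, Steinitz lemma or tree decompositions. Table~\ref{tab:compare} lists what the different proofs require.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.59\textwidth}p{0.14\textwidth}@{}}
\toprule
Proof & Ingredients & Exponent\\
\midrule
Dvo\v{r}\'ak et al.~\cite{DEGKO} & Cramer's rule, small dependent column sets, a three-stage bound on an optimal solution, a treewidth algorithm from~\cite{GOR} & $\Oh(k^3)$\\[3pt]
Eisenbrand et al.~\cite{EHK} & Steinitz lemma, Graver bounds, iterated augmentation by dynamic programming, LP relaxation and proximity & $\Oh(k^3)$\\[3pt]
Knop et al.~\cite{KPW} & Graver bound by induction on treedepth, the augmentation framework of~\cite{KLO} & $2^{\Oh(k)}$\\[3pt]
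Theorem~\ref{thm:main} & Pigeonhole principle, sorting, one longest walk & $\Oh(k^3)$\\[3pt]
Corollary~\ref{cor:fast} & The same, with a parity argument & $\Oh(k^2)$\\
\bottomrule
\end{tabular}
\caption{Proofs that \UILP{} is solvable in polynomial time for fixed $k=\fr$. The last column is the exponent of $|\I|$ in the running time.}
\label{tab:compare}
\end{table}

Sections~\ref{sec:prelim} and~\ref{sec:fracture} set up the notation, and Section~\ref{sec:alg} contains the proof. Sections~\ref{sec:fast} and~\ref{sec:lower} are supplements, not needed for the theorem, which determine the optimal exponent up to a constant factor. We do not revisit the other results of~\cite{DEGKO}, which concern bounded coefficients, backdoor detection and hardness.

\subsection{Related Work}

The theorem also follows from the algorithms for block-structured programs by Eisenbrand, Hunkenschr\"oder and Klein~\cite{EHK} and by Kouteck\'y, Levin and Onn~\cite{KLO}. The latter was streamlined by Knop, Pilipczuk and Wrochna~\cite{KPW}. These algorithms do more than ours: they allow right-hand sides and bounds in binary, and they are fixed-parameter algorithms when the largest coefficient is also a parameter.

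Our ingredients have precedents. Decompositions as in Lemma~\ref{lem:local} are classical, and are usually derived from polyhedral theory and subdeterminant bounds~\cite{GS,Schrijver}. Splitting each block into short vectors is standard for $n$-fold programs; see~\cite{EHK,CKLPP}. Our proof of that lemma borrows from Frank and Tardos~\cite{FT} the idea that simultaneous Diophantine approximation preserves inequalities with small integer coefficients.

The graph of partial sums, in which positive cycles witness unboundedness, is due to Eisenbrand and Weismantel~\cite{EW}, who treat programs with few constraints and improve on Papadimitriou~\cite{Pap}. The closest direct algorithms for block structure are those of Rohwedder~\cite{Roh} and of Gupta, Jain, Seetharaman and Zehavi~\cite{GJSZ}. They handle blocks whose only constraint fixes the sum of their non-negative variables, and they interleave the blocks proportionally. The ordering by time in Lemma~\ref{lem:walk} is of the kind used in~\cite{Roh}. Finally, the parity argument is due to Eisenbrand and Shmonin~\cite{ES}, and the lower bound adapts the encoding of Hunkenschr\"oder, Klein, Kouteck\'y, Lassota and Levin~\cite{HKKLL}. Our contribution is the direct reduction that these ideas yield for arbitrary components with infinite domains.

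\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the maximum norm. Thus $|ay|\le\|a\|_1\|y\|$ for a row $a$ and a vector $y$. We need one classical fact, and include its proof.

\begin{proposition}[Dirichlet]
\label{pro:dirichlet}
For every $\alpha\in\RR^t$ and every positive integer $Q$, there are an integer $q$ with $1\le q\le Q^t$ and a vector $g\in\ZZ^t$ such that $\|g-q\alpha\|<1/Q$.
\end{proposition}

\begin{proof}
Cut $[0,1)^t$ into $Q^t$ half-open cubes of side $1/Q$. For some integers $0\le j<j'\le Q^t$, the fractional parts of $j\alpha$ and $j'\alpha$ lie in the same cube. Take $q=j'-j$ and $g=\lfloor j'\alpha\rfloor-\lfloor j\alpha\rfloor$.
\end{proof}

\subsection{Integer Linear Programming}

An ILP instance $\I$ has the form
\[
\max\{\eta x \;:\; Ax=b,\ l\le x\le u,\ x\text{ integer}\}.
\]
All data are integers, except that lower bounds may be $-\infty$ and upper bounds may be $+\infty$. The \emph{constraints} are the equations of $Ax=b$. An integer vector that obeys the constraints and bounds is a \emph{feasible assignment}. To \emph{solve} $\I$ is to find an optimal feasible assignment, or to report correctly that $\I$ is infeasible or unbounded.

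In \UILP{}, all numbers are written in unary. We can then fix an integer $N\ge2$ with $N=|\I|^{\Oh(1)}$ that bounds the number of variables, the number of constraints, the $\ell_1$-norm of every row of $A$, and the absolute value of every finite entry of $b$, $l$ and $u$.

\section{The Fracture Number}
\label{sec:fracture}

The \emph{incidence graph} of $\I$ joins each constraint to the variables that have a non-zero coefficient in it. The \emph{constraint fracture number} $\fr(\I)$ is the least $k\ge1$ for which some set $Z$ of at most $k$ constraints can be deleted so that every remaining connected component has at most $k$ vertices. We can find $k$ and $Z$ in time $|\I|^{\Oh(k)}$ by trying $k=1,2,\dots$ and all sets of at most $k$ constraints.

Write the constraints in $Z$ as $Cx=c$. Number the components $1,\dots,n$, where $n\le2N$, and let $x_i$ be the vector of the at most $k$ variables of component $i$. Collect the constraints and finite bounds of this component in a system $D_ix_i\le d_i$, writing each equation as two inequalities. An integer vector $x$ is then feasible if and only if
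\begin{equation}
\label{eq:form}
Cx=c\qquad\text{and}\qquad D_ix_i\le d_i\quad\text{for } i=1,\dots,n.
\end{equation}
Every row of $C$ and $D_i$ has $\ell_1$-norm at most $N$, and $\|c\|,\|d_i\|\le N$.

A \emph{point} of component $i$ is an integer vector $y$ with $D_iy\le d_i$. A \emph{direction} of component $i$ is an integer vector $g$ with $D_ig\le0$. Thus a point plus a direction is a point. An integer vector is \emph{short} if its norm is at most
\[
L=(2N)^{k+1}.
\]

\section{Unary ILP}

\subsection{The Algorithm}
\label{sec:alg}

We begin with a single component.

\begin{lemma}
\label{lem:local}
Every point $y$ of a component is the sum of a short point and finitely many short directions of that component, with repetitions allowed.
\end{lemma}

\begin{proof}
We use induction on $\|y\|$. If $y$ is short, there is nothing to prove. Otherwise, apply Proposition~\ref{pro:dirichlet} to $\alpha=y/\|y\|$ and $Q=2N$. We obtain an integer $q$ with $1\le q\le(2N)^k$ and an integer vector
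\[
g=\tau y+e,\qquad\text{where}\quad 0<\tau=\frac{q}{\|y\|}<\frac1{2N}\quad\text{and}\quad\|e\|<\frac1{2N}.
\]
Let $ay\le\beta$ be any inequality of the component. Since $|\tau\beta|<\frac12$ and $|ae|<\frac12$, we have
\[
ag\le\tau\beta+ae<1
\qquad\text{and}\qquad
a(y-g)\le(1-\tau)\beta-ae<\beta+1.
\]
By integrality, $ag\le0$ and $a(y-g)\le\beta$. So $g$ is a direction and $y-g$ is a point. Moreover, $\|g\|\le q+\|e\|\le L$ and $\|y-g\|\le\|y\|-q+\|e\|<\|y\|$. The induction hypothesis for $y-g$ finishes the proof.
\end{proof}

From now on we pad points and directions with zeros, so that they are vectors indexed by all variables. Put
\[
K=(2L+1)^k\qquad\text{and}\qquad M=(K+1)NL.
\]
Each component has at most $K$ short vectors.

We define a directed multigraph $H$, with loops allowed, that tracks the value of the global constraints. Its vertices are the pairs $(i,z)$ with $0\le i\le n$, $z\in\ZZ^{|Z|}$ and $\|z\|\le M$. It has the following labelled arcs, whenever both ends are vertices:
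\begin{itemize}
\item $(i-1,z)\to(i,z+Cp)$ with label $p$, for every short point $p$ of component $i$;
\item $(n,z)\to(n,z+Cg)$ with label $g$, for every short direction $g$ of any component.
\end{itemize}
Call a walk \emph{complete} if it leads from $(0,0)$ to $(n,c)$.

\begin{lemma}
\label{lem:walk}
A vector $x$ is a feasible assignment if and only if it is the sum of the labels along a complete walk.
\end{lemma}

\begin{proof}
A complete walk picks one point for each component and then adds directions. Its label sum $x$ therefore satisfies $D_ix_i\le d_i$ for all $i$. The walk ends at $(n,Cx)$, so $Cx=c$, and~\eqref{eq:form} holds.

Conversely, let $x$ be feasible. By Lemma~\ref{lem:local},
\[
x=p+\sum_{g\in S}\lambda_g\,g,\qquad p=p_1+\dots+p_n,
\]
where $p_i$ is a short point of component $i$, the $\lambda_g$ are positive integers, and the set $S$ consists of at most $K$ short directions from each component. Give the $\lambda_g$ copies of $g$ the \emph{times} $1/\lambda_g,\,2/\lambda_g,\dots,1$. List $p_1,\dots,p_n$ first, and then all copies of all directions in order of time, breaking ties arbitrarily. This list is the label sequence of a complete walk, provided that every partial sum $x'$ satisfies $\|Cx'\|\le M$.

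For $x'=p_1+\dots+p_i$ the summands have disjoint supports, so $\|x'\|\le L$ and $\|Cx'\|\le NL$. Now suppose that $x'$ ends with a copy whose time is $\theta$. For each $g\in S$, the number $\mu_g$ of copies of $g$ included in $x'$ satisfies $\theta\lambda_g-1\le\mu_g\le\theta\lambda_g$. Hence
\[
x'=(1-\theta)p+\theta x+e,\qquad\text{where}\quad e=\sum_{g\in S}(\mu_g-\theta\lambda_g)\,g .
\]
At most $K$ members of $S$ are non-zero in any one coordinate, so $\|e\|\le KL$. As $Cx=c$, we conclude that
\[
\|Cx'\|\le(1-\theta)\|Cp\|+\theta\|c\|+\|Ce\|\le NL+NKL=M.\qedhere
\]
\end{proof}

The theorem of Dvo\v{r}\'ak et al.\ now follows.

\begin{theorem}
\label{thm:main}
An instance $\I$ of \UILP{} with $\fr(\I)=k$ can be solved in time $|\I|^{\Oh(k^3)}$, and hence in polynomial time for every fixed $k$.
\end{theorem}

\begin{proof}
Find $Z$ as in Section~\ref{sec:fracture}, and build $H$ by testing all short vectors of each component. Give an arc with label $v$ the weight $\eta v$. By Lemma~\ref{lem:walk}, solving $\I$ amounts to finding a complete walk of maximum weight.

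If there is no complete walk, then $\I$ is infeasible. Otherwise, keep only the vertices that are reachable from $(0,0)$ and can reach $(n,c)$, and run the Bellman--Ford algorithm. If it finds a cycle of positive weight, then $\I$ is unbounded, because a complete walk can repeat this cycle arbitrarily often. If not, it returns a complete walk of maximum weight, whose label sum is an optimal assignment.

The graph has at most $(n+1)(2M+1)^k$ vertices, each of out-degree at most $n(2L+1)^k$. Since $L=N^{\Oh(k)}$ and $M=N^{\Oh(k^2)}$, the running time is $|\I|^{\Oh(k^3)}$.
\end{proof}

\subsection{A Quadratic Exponent}
\label{sec:fast}

The number $K$ served only to bound how many distinct directions a decomposition uses in one component. The parity argument of Eisenbrand and Shmonin~\cite{ES} gives a much better bound.

\begin{corollary}
\label{cor:fast}
The algorithm of Theorem~\ref{thm:main} remains correct with $K=2^k$, and it then runs in time $|\I|^{\Oh(k^2)}$.
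\end{corollary}

\begin{proof}
In Lemma~\ref{lem:local}, choose a decomposition that minimizes the sum of $\|g\|_2^2$ over its directions, counted with multiplicity. Suppose that it uses distinct directions $g,g'$ that agree modulo $2$ in every coordinate. Then $(g+g')/2$ is a short direction. Replacing one copy each of $g$ and $g'$ by two copies of $(g+g')/2$ lowers the sum by $\|g-g'\|_2^2/2>0$, a contradiction. So at most $2^k$ distinct directions occur, and the proof of Lemma~\ref{lem:walk} applies with $K=2^k$. Now $M=N^{\Oh(k)}$, so $H$ has size $N^{\Oh(k^2)}$.
\end{proof}

\subsection{A Lower Bound}
\label{sec:lower}

The Exponential Time Hypothesis (ETH) and the Sparsification Lemma~\cite{IPZ} imply that, for some $\delta>0$, \textsc{3-SAT} with $m$ clauses cannot be decided in time $\Oh(2^{\delta m})$. An encoding in the style of~\cite{HKKLL} then shows that a quadratic exponent is necessary.

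\begin{proposition}
Assume the ETH. There is an $\varepsilon>0$ such that, for every fixed $k$ with $\varepsilon k^2\ge1$, the feasibility of \UILP{} instances with $\fr(\I)\le2k$ cannot be decided in time $\Oh(|\I|^{\varepsilon k^2})$.
\end{proposition}

\begin{proof}
Take a formula with $m$ clauses, and write its literals as $v$ or $1-v$ for $0/1$ variables $v$. Encode a clause $\ell_1\vee\ell_2\vee\ell_3$ by $\ell_1+\ell_2+\ell_3+s+s'-3=0$, with new $0/1$ variables $s,s'$. Express all constants through one variable whose bounds fix it to $1$. We obtain $m$ linear forms in $\Oh(m)$ variables, which can all vanish if and only if the formula is satisfiable. Their coefficients, and their values within the variable bounds, lie in $[-3,3]$.

Let $w=\lceil m/k^2\rceil$. Add zero forms as needed, and index the forms as $E_{i,h}$ with $1\le i\le k$ and $0\le h<kw$. They all vanish if and only if
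\begin{equation}
\label{eq:aggregate}
\sum_{h=0}^{kw-1}4^hE_{i,h}=0\qquad\text{for } i=1,\dots,k,
\end{equation}
since the first non-zero $E_{i,h}$ in such an equation would be divisible by $4$. For each variable $v=v_0$, introduce unbounded variables $v_1,\dots,v_{k-1}$ and the constraints $v_j=4^wv_{j-1}$. In~\eqref{eq:aggregate}, replace each $4^hv$ by the equal quantity $4^{h\bmod w}\,v_{\lfloor h/w\rfloor}$.

All coefficients now have absolute value at most $4^w$. For fixed $k$, the instance can therefore be written in unary in time $m^{\Oh(1)}4^{m/k^2}$. Deleting the $k$ equations~\eqref{eq:aggregate} leaves components with $2k-1$ vertices. An algorithm as in the statement would thus decide the formula in time $m^{\Oh(1)}4^{\varepsilon m}$, which is impossible for $\varepsilon=\delta/4$.
\end{proof}

\section{Concluding Notes}

The proof uses less than the theorem assumes. The objective enters only through the arc weights, so it may be given in binary. Lemma~\ref{lem:local} does not depend on the number of inequalities, so once $Z$ is given it is enough that every component has at most $k$ variables. On the other hand, the argument does need small right-hand sides and small finite bounds. It would be interesting to find an equally direct proof when these are given in binary, as they may be in~\cite{EHK,KLO}.

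\end{document}
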